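# A Short Proof of the Penalized Fast Subset Scan Theorem

Claude

*Autonomous unpublished manuscript*

Speakman, Somanchi, McFowland, and Neill (2016) showed that an expectation-based scan statistic from a one-parameter exponential family, with a fixed additive penalty for each of $N$ records, can be maximized exactly by evaluating $O(N)$ subsets. We give a shorter, self-contained proof. It uses two facts: Kullback–Leibler divergence is nonnegative, and any two right-hand rays of the real line are nested. The first yields a three-point inequality for each record. The second arranges the records in a list in which each occurs twice, and an optimal subset consists of the records occurring exactly once in some prefix of that list. At most $2N-1$ subsets must be evaluated. The proof takes no derivatives and counts no zeros, and it needs no separate argument for ties, zero counts, or bounded parameter spaces.

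**Key Words:** Exponential family; Gibbs' inequality; Likelihood ratio statistic; Scan statistic.

## 1. INTRODUCTION

Many surveillance tasks require finding a group of records whose counts are jointly too high. A health department may look for zip codes with excess hospital visits (Kulldorff 1997), and an auditor may look for a subpopulation whose risk a classifier underestimates (Zhang and Neill 2016). Subset scanning assigns a likelihood ratio score to every group and reports the best one. Since $N$ records have $2^N$ subsets, it is practical only when most subsets can be ruled out in advance.

Neill (2012) ruled out all but $N$ subsets for many unpenalized scores, by showing that the optimum is a prefix of a suitably sorted list of records. This is the linear-time subset scanning (LTSS) property, and it can fail when each record carries its own penalty. The main result of Speakman et al. (2016, Theorem 4) is that $O(N)$ subsets nevertheless suffice. Their proof fixes the relative risk and keeps the records that contribute positively. It then differentiates each contribution, classifies its zeros, and partitions the risk axis at those zeros.

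In this work, we keep their idea of fixing the risk and simplify the steps that follow. Section 2 replaces the analysis of derivatives and zeros by one inequality. Section 3 replaces the analysis of the partition by a prefix argument. These two short proofs establish the whole theorem, and neither uses a result from the original article. Section 4 then obtains that article's LTSS theorem for unpenalized scores, and extends it to nonnegative bonuses.

### 1.1 EXPECTATION-BASED SCAN STATISTICS

Let $D=\{s_1,\ldots,s_N\}$. Record $s_i$ has an observation $x_i$, modeled by a one-parameter exponential family

$$p_i(x\mid m)=h_i(x)\exp\{\theta_i(m)T_i(x)-\psi_i(\theta_i(m))\},\qquad m\in M_i,$$

with $h_i(x_i)>0$. The parameter $m$ is the mean of the sufficient statistic $T_i(x)$, and it ranges over an interval $M_i$. This includes the Poisson, Gaussian, exponential, binomial, and negative binomial models of Speakman et al. (2016). Different records may use different families.

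Each record also has an expected value $\mu_i\in M_i$ and a penalty or bonus $\Delta_i\in\mathbb R$, which depends on neither the subset nor the risk. Under *relative risk* $q$, the mean becomes $q\mu_i$. For $q\ge1$, the *contribution* of $s_i$ is

$$\gamma_i(q)=\log\frac{p_i(x_i\mid q\mu_i)}{p_i(x_i\mid\mu_i)}+\Delta_i .$$

We set $\gamma_i(q)=-\infty$ if $q\mu_i\notin M_i$, as happens when a binomial mean would exceed the number of trials. The penalized expectation-based scan statistic is

$$F_{\rm pen}(S)=\sup_{q>1}\sum_{s_i\in S}\gamma_i(q),\qquad S\subseteq D .$$

In particular, $F_{\rm pen}(\emptyset)=0$. We write a supremum because a best $q>1$ need not exist.

## 2. THE THREE-POINT PROPERTY

We need only one property of the model: a contribution never dips between two risks.

**Definition 1.** A contribution $\gamma$ has the *three-point property* if $\gamma(b)\ge\min\{\gamma(a),\gamma(c)\}$ whenever $1\le a<b<c$.

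This is quasi-concavity. We derive it from Gibbs' inequality, which states that $E_f\log(f/g)\ge0$ for densities $f$ and $g$ with the same support. (Since $\log y\le y-1$, we have $E_f\log(g/f)\le E_f(g/f)-1=0$.)

**Theorem 1.** In the model of Section 1.1, every $\gamma_i$ has the three-point property.

*Proof of Theorem 1.* Drop the index $i$. We may assume $\mu\ne0$ and $c\mu\in M$, since otherwise $\gamma$ is constant or $\gamma(c)=-\infty$. Then $a\mu,b\mu\in M$ as well. Let $u=T(x)/\mu$, which has mean $q$ under risk $q$. For $r\in\{a,c\}$, the exponential form gives

$$\log\frac{p(x\mid b\mu)}{p(x\mid r\mu)}=\ell_r(u)$$

for an affine function $\ell_r$. Taking expectations under risks $r$ and $b$, Gibbs' inequality gives

$$\ell_r(r)\le0\le\ell_r(b).$$

Since $a<b<c$, it follows that $\ell_a(u)\ge0$ for $u\ge b$ and $\ell_c(u)\ge0$ for $u\le b$. At the observed data, $\ell_r(u)=\gamma(b)-\gamma(r)$. Hence $\gamma(b)\ge\gamma(a)$ or $\gamma(b)\ge\gamma(c)$. ∎

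## 3. PENALIZED SCANNING WITH A DOUBLED LIST

### 3.1 EXACT OPTIMIZATION OVER PREFIXES

Call a subset of $(1,\infty)$ a *ray* if, whenever it contains a number, it contains all larger numbers. The empty set is a ray. Of any two rays, one contains the other.

**Theorem 2.** In the model of Section 1.1, there is a list of $2N$ entries, with each record occurring twice, that has the following property. If $S_j$ is the set of records occurring exactly once among the first $j$ entries, then

$$\max_{S\subseteq D}F_{\rm pen}(S)=\max_{0\le j\le 2N}F_{\rm pen}(S_j).$$

The list is found by sorting $2N$ keys, each determined by a single record. Since $S_0=S_{2N}=\emptyset$, at most $2N-1$ subsets must be evaluated.

*Proof of Theorem 2.* By Theorem 1, $J_i=\{q>1:\gamma_i(q)\ge0\}$ is an interval, possibly empty. It is therefore the difference of two rays $A_i\supseteq B_i$: let $A_i$ consist of the numbers in $J_i$ or above some point of $J_i$, and let $B_i=A_i\setminus J_i$. Sort these $2N$ rays from largest to smallest by inclusion, and list the record that owns each one.

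Fix $q>1$. The rays containing $q$ are the first $j$ rays, for some $j$. Exactly one of $A_i$ and $B_i$ contains $q$ if and only if $q\in J_i$, so $S_j=\{s_i:\gamma_i(q)\ge0\}$. Hence, for every $S\subseteq D$,

$$\sum_{s_i\in S}\gamma_i(q)\;\le\;\sum_{s_i\in S_j}\gamma_i(q)\;\le\;\max_{0\le k\le2N}F_{\rm pen}(S_k).\tag{1}$$

Taking the supremum over $q$ completes the proof. ∎

### 3.2 THE RESULTING SEARCH

Consecutive sets $S_j$ differ in one record, so the proof gives the following procedure.

> **Algorithm 1:** Scanning the doubled list.
>
> 1. For each record, find $J_i$ and form the rays $A_i$ and $B_i$.
> 2. Sort the rays by increasing left endpoint. Place $[e,\infty)$ before $(e,\infty)$, and place empty rays last. Order equal rays arbitrarily.
> 3. Start with $S=\emptyset$. For each of the first $2N-1$ rays, add its owner to $S$ if absent or remove it if present, and evaluate $F_{\rm pen}(S)$.
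> 4. Return the best subset evaluated, or $\emptyset$ if no score is positive.

Like the original algorithm, this one assumes that each record's endpoints can be computed and compared, and that a given subset can be scored. The remaining work is one $O(N\log N)$ sort and $O(N)$ updates.

## 4. RELATIONSHIP TO LINEAR-TIME SUBSET SCANNING

If no record is penalized, each record needs to be listed only once.

**Corollary 1.** In the model of Section 1.1, suppose that $\Delta_i\ge0$ for all $i$. Then the intervals $J_i$ are nested. If the records are sorted from largest to smallest $J_i$, then $F_{\rm pen}$ is maximized by one of the $N$ nonempty prefixes or by $\emptyset$.

*Proof of Corollary 1.* We have $\gamma_i(1)=\Delta_i\ge0$. By Theorem 1 with $a=1$, if $c\in J_i$ then $(1,c]\subseteq J_i$. The $J_i$ are therefore nested, and $\{s_i:\gamma_i(q)\ge0\}$ is a prefix for each $q>1$. Now argue as in (1). ∎

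When every $\Delta_i=0$, this is Theorem 5 of Speakman et al. (2016). Their priority $q_i^{\max}$ is the right endpoint of $J_i$.

## 5. RELATED WORK

The closest work is Speakman et al. (2016). The $O(N)$ theorem is theirs, as is the idea of selecting records by the sign of their contribution at a fixed risk. Their Algorithm 1 already adds and removes records at sorted thresholds, and our doubled list is essentially its sequence of events. The difference is that we use rays as sorting keys, which makes the correctness of the sequence a one-line consequence of nesting. Boxer, McFowland, and Neill (2023, Appendix A.2) give a later account of the method, again in terms of thresholds and the intervals between them.

Related sweeps appear outside scan statistics. Liu and Jiang (2019) minimize a sum of truncated convex functions of one variable by passing through the sorted endpoints of their sublevel intervals, taking these endpoints to be distinct. Rigaill (2015) uses the level intervals of unimodal losses in changepoint detection. Yu and Jin (2026) treat quadratic contributions under a constraint on subset size, a problem that Theorem 2 does not cover.

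The conclusion of Theorem 1 is classical. It also follows from concavity of the log-likelihood in the natural parameter, together with monotonicity of the mean (see Efron 2022, Chapter 1). Our argument for it is borrowed from the theory of proper scoring rules. Savage (1971) exploited the linearity of an expected score in the true mean, and the resulting monotonicity on each side of the truth is known as order sensitivity (Nau 1985; Fissler and Ziegel 2019). We claim novelty only for assembling these ideas into a shorter proof of Theorem 2.

## 6. EVALUATION

### 6.1 COMPARISON OF THE PROOFS

Table 1 compares our argument with the original one, which is the simplest earlier proof known to us.

*Table 1. Steps in the two proofs*

| Task | Speakman et al. (2016) | This work |
|---|---|---|
| Control one contribution | Differentiate its convex-conjugate form and locate the unique critical point | Apply Gibbs' inequality to an affine function |
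| Describe where it is favorable | Bound its zeros and distinguish two cases | Read an interval from the three-point property |
| Reduce to $O(N)$ subsets | Remove duplicate zeros, form intervals, use constant signs on each, and treat the remaining risks separately | Sort nested rays |
| Conclude | Three successive identities for the maximizer | Inequality (1) |

Avoiding zeros also removes some exceptions. The original proof states that a contribution is either positive between two zeros or nowhere positive. A Poisson record with $x_i=0$ and $\Delta_i>0$ fits neither case, since $\gamma_i(q)=\mu_i(1-q)+\Delta_i$ has a single zero. The same is true of a binomial record with $x_i=n_i$ and $\Delta_i=0$, for which $\gamma_i(q)=n_i\log q$ increases throughout its allowed range. The original argument is easily repaired by adding cases. The proofs above cover these records as written.

### 6.2 A THREE-RECORD EXAMPLE

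Consider the Poisson data from Figure 1 of Speakman et al. (2016), with $(x_i,\mu_i,\Delta_i)$ equal to $(130,110,0)$, $(26,20,0.5)$, and $(40,30,-1)$. To three decimal places,

$$J_1=(1,\,1.384],\qquad J_2=(1,\,1.760],\qquad J_3=[1.132,\,1.557].$$

The rays sort as $A_1,A_2,A_3,B_1,B_3,B_2$, so the list is $s_1,s_2,s_3,s_1,s_3,s_2$. The five candidates are $\{s_1\}$, $\{s_1,s_2\}$, $\{s_1,s_2,s_3\}$, $\{s_2,s_3\}$, and $\{s_2\}$. Their scores are $1.72$, $2.94$, $3.28$, $1.82$, and $1.32$, so the full set is optimal.

## 7. CONCLUSIONS

For one-parameter exponential families with a fixed additive penalty on each record, the penalized scan statistic can be maximized by evaluating at most $2N-1$ subsets. Gibbs' inequality shows that each record contributes nonnegatively on an interval of risks. Writing each interval as a difference of two rays turns the search into a scan over prefixes. This simplifies the proof, while the algorithm and its order of complexity remain those of Speakman et al. (2016). The model enters only through Theorem 1, so Theorem 2 also holds for any other contributions with the three-point property.
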